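\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assump}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\CC}{\mathcal{C}}

\title{Connected and Disconnected Exercise Regions in Optimal Multiple Stopping with Negative Discount Rate and Random Refraction Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the exercise regions of a perpetual multiple stopping problem are connected. The underlying process is L\'evy, exercises are separated by i.i.d.\ refraction times, and the discount rate may have either sign, subject to one exponential moment condition. For every continuous log-concave reward, we prove that the regions are nested intervals in two settings: the Black--Scholes model with a refraction time of decreasing hazard rate, and L\'evy models with log-convex jump densities and a mixed exponential refraction time. This covers calls and puts in the double continuation regime created by negative discounting. Restrictions on both the refraction time and the jumps are needed. For a plain call or put, there are Black--Scholes models in which an Erlang refraction time gives a disconnected region, and others in which a constant refraction time gives at least $n$ components with $n$ rights. Gaussian jumps can disconnect the region even under exponential refraction. In the Black--Scholes family, decreasing hazard rate is necessary and sufficient for connectedness to hold for a refraction law together with all its residual laws.
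\end{abstract}

\noindent{\small\textbf{Key words:} optimal multiple stopping; negative discount rate; refraction times; decreasing hazard rate; log-concave reward; L\'evy processes}

\section{Introduction}

The holder of a swing option, or of a series of stock loans, may collect a reward several times but has to sit out a \emph{refraction time} after each exercise. With $k$ rights left, she exercises when the price enters a certain set. If this set is an interval, her decision comes down to at most two critical prices. For a single call or put this follows from convexity, because the payoff is linear where it is positive. With two or more rights, the effective payoff includes the value of the remaining rights and is curved. As Leung, Yamazaki and Zhang \cite[Section 2]{LYZ} point out, convexity then no longer rules out an exercise region made of several pieces.

This possibility has been excluded in a number of one-sided problems. Carmona and Touzi \cite{CT} do so for the perpetual Black--Scholes swing put with constant refraction. Motivated by the stock loans of Xia and Zhou \cite{XZ}, the authors of \cite{LYZ} allow a negative discount rate $\alpha$ and a general refraction law. They prove that thresholds are optimal for calls when the positive jumps are of phase type and the growth rate of the price is less than $\alpha$, and also in one boundary case. For positive discounting, Long and Zhang \cite{LZ} treat all L\'evy processes and all rewards that are expectations of a nondecreasing function of the running maximum. In these results the exercise region is a half-line, and the refraction law affects only the location of its endpoint.

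Negative discounting also produces a second regime, in which the price grows faster than $\alpha$ and the option nevertheless has finite value. A single call is then exercised on a bounded interval. Battauz, De Donno and Sbuelz \cite{BDS} analyze this \emph{double continuation region} in the Black--Scholes model. De Donno, Palmowski and Tumilewicz \cite{DPT} identify the two critical prices for spectrally one-sided L\'evy models, and present an extension of this description to swing options with i.i.d.\ refraction times. The methods of \cite{LYZ,LZ} cannot reach this regime, since they always yield half-lines.

We show that in this regime the refraction law can decide the \emph{shape} of the exercise region. Under an exponential moment condition that allows both regimes (Assumption \ref{ass}), we prove the following.
\begin{enumerate}
\item For every continuous log-concave reward, the exercise regions are nested intervals if the model is Black--Scholes and the refraction time has decreasing hazard rate. The same holds for L\'evy models with log-convex jump densities if the refraction time is a mixture of exponentials (Theorem \ref{main}).
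\item With unlimited rights and decreasing hazard rate, the problem reduces to a single stopping problem for a subordinated process. The exercise region of a call or put is then an interval for arbitrary jumps (Theorem \ref{infinite}).
\item For constant, Erlang and many other refraction laws, a plain call or put has a disconnected exercise region in some Black--Scholes model with $\alpha<0$. With constant refraction and $n$ rights there can be $n$ or more components (Theorem \ref{counter}). A description by two critical prices, as in \cite{DPT}, therefore cannot hold for all refraction laws.
\item Decreasing hazard rate is exactly the condition under which a refraction law and all its residual laws give intervals throughout the Black--Scholes family (Theorem \ref{charac}).
\end{enumerate}
The exponential and Erlang laws, whose thresholds are compared numerically in \cite[Section 4]{LYZ}, thus fall on opposite sides of a dividing line.

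The proof of the first result uses neither a candidate strategy nor a fit condition. We write the smallest reward for which the holder would exercise as the sum of two costs: that of losing a right, and that of sitting out the refraction time. Both costs turn out to be log-convex wherever she waits. A log-concave reward that matches their sum at two prices therefore cannot fall short of it in between.

Several other works are related. Christensen, Irle and J\"urgens \cite{CIJ} develop the general theory of random waiting times. Christensen and Lempa \cite{CL} study exponential refraction by resolvent methods and reduce the problem with unlimited rights to single stopping; Theorem \ref{infinite} extends that reduction for L\'evy processes. Lin and Yao \cite{LY} prove that increasing log-concave rewards give one-sided solutions in single stopping. Palmowski, P\'erez and Yamazaki \cite{PPY} obtain intervals for a single call or put with Poisson exercise dates and negative discounting. For finite maturities see \cite{DK,Ano}. Our use of log-convex jumps rests on a theorem of de Bruijn and Erd\H{o}s \cite{dBE} on renewal sequences. A similar hypothesis appears in the dividend problem of Loeffen and Renaud \cite{LR}.

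Section \ref{sec:problem} sets up the problem, and Section \ref{sec:results} gives the positive results. Section \ref{sec:examples} contains the counterexamples and the characterization, and Section \ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Problem Formulation and General Properties}\label{sec:problem}

Let $X$ be a L\'evy process, started at $x$ under $\p_x$, with augmented natural filtration $\mathbb F$ and Laplace exponent
\[
\psi(\beta):=\log\E_0[\e^{\beta X_1}]=c\beta+\tfrac12\sigma^2\beta^2+\int(\e^{\beta z}-1-\beta z\ind_{\{|z|<1\}})\,\Pi(\dd z)\in(-\infty,\infty],\qquad\beta\in\R .
\]
The price is $\e^X$. A \emph{Black--Scholes model} has $\sigma>0$ and $\Pi=0$. A \emph{Merton model} has $\sigma>0$ and $\Pi$ a positive multiple of a nondegenerate normal law. The drift $c$ is arbitrary in both.

The discount rate is $\alpha\in\R$. The reward $\phi:\R\to[0,\infty)$ is continuous and not identically zero. The refraction times $\delta_i$ are i.i.d.\ copies of a $(0,\infty)$-valued variable $\delta$, independent of $X$, with survival function $\bar F(t):=\p(\delta>t)$. Every payoff at an infinite time is zero. With $n$ rights, the problem is
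\begin{equation}\label{problem}
\sup_{\tau_n,\dots,\tau_1}\E_x\Big[\sum_{i=1}^n\e^{-\alpha\tau_i}\phi(X_{\tau_i})\Big].
\end{equation}
As in \cite{CIJ,LYZ}, we require that $\tau_i\ge\tau_{i+1}+\delta_{i+1}$, and that $\tau_i$ be a stopping time for the smallest enlargement of $\mathbb F$ in which the times $\tau_j+\delta_j$, $j>i$, are stopping times.

\begin{assump}\label{ass}
There is $\theta\in\R$ such that $\psi(\theta)<\alpha$ and $\e^{-\theta x}\phi(x)\to0$ as $|x|\to\infty$.
\end{assump}

This assumption is in force throughout. For the call $\phi(x)=(\e^x-K)^+$ with $K>0$, it asks that $\psi(\theta)<\alpha$ for some $\theta>1$. For the put $\phi(x)=(K-\e^x)^+$, it asks the same for some $\theta<0$. The hypotheses of \cite[Section 3]{LYZ}, which require $\psi(1)\le\alpha$, imply Assumption \ref{ass}. Our assumption also admits calls with $\psi(1)>\alpha$, a case that forces $\alpha<0$ by convexity of $\psi$.

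Let $\CC$ be the set of continuous $f\ge0$ with $\e^{-\theta x}f(x)\to0$ as $|x|\to\infty$. Define
\[
P_tf(x):=\E_x[\e^{-\alpha t}f(X_t)],\quad P_\delta f(x):=\E_x[\e^{-\alpha\delta}f(X_\delta)],\quad Rf(x):=\sup_\tau\E_x[\e^{-\alpha\tau}f(X_\tau)],
\]
where $\tau$ ranges over $\mathbb F$-stopping times. We call $f\in\CC$ \emph{excessive} if $P_tf\le f$ for all $t$. We call a function $f$ \emph{harmonic} on an open interval $I$ if
\begin{equation}\label{harm}
f(x)=\E_x[\e^{-\alpha\kappa}f(X_\kappa)],\qquad \kappa:=t\wedge\inf\{s:|X_s-x|>\gamma\},
\end{equation}
whenever $t,\gamma>0$ and $[x-\gamma,x+\gamma]\subset I$. Starting from $v^{(0)}:=0$, put
\begin{equation}\label{recursion}
\phi^{(k)}:=\phi+P_\delta v^{(k-1)},\qquad v^{(k)}:=R\phi^{(k)},\qquad k\ge1 .
\end{equation}
The \emph{stopping set} and the \emph{exercise region} with $k$ rights are
\[
S_k:=\{v^{(k)}=\phi^{(k)}\},\qquad E_k:=S_k\cap\{\phi>0\}.
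\]

\begin{remark}\label{normal}
As in \cite{LYZ}, we remove the negative rate by a change of measure. Let $\p^\theta_x$ have density $\e^{\theta(X_t-x)-\psi(\theta)t}$ on $\mathcal F_t$. Under this measure $X$ is a L\'evy process with L\'evy measure $\e^{\theta z}\Pi(\dd z)$, and
\[
\E_x[\e^{-\alpha\tau}f(X_\tau)]=\e^{\theta x}\,\E_x^\theta[\e^{-r\tau}\e^{-\theta X_\tau}f(X_\tau)],\qquad r:=\alpha-\psi(\theta)>0 .
\]
The problem with rate $r$ and reward $\e^{-\theta x}\phi(x)$ under $\p^\theta$ therefore has the same sets $S_k$ and $E_k$. Excessivity, harmonicity, log-convexity and log-concavity all carry over. In proofs we may thus work in the \emph{normalized setting} $\theta=0$, $\alpha>0$. The price of this reduction is that the reward is no longer monotone.
\end{remark}

\begin{lem}\label{basic}
\begin{enumerate}
\item[(i)] The operators $P_t$, $P_\delta$ and $R$ map $\CC$ into $\CC$. For $f\in\CC$, the function $Rf$ is the smallest excessive majorant of $f$. The entrance time $\tau$ of the closed set $\{Rf=f\}$ is optimal, and $\e^{-\alpha(t\wedge\tau)}Rf(X_{t\wedge\tau})$ is a martingale. In particular, $Rf$ is harmonic on every open interval that misses this set.
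\item[(ii)] The value of \eqref{problem} is $v^{(n)}(x)$. It is attained by exercising, when $k$ rights are left, at the first admissible time at which $X\in S_k$.
\end{enumerate}
\end{lem}

The next proposition concerns the marginal value $\Delta^{(k)}:=v^{(k)}-v^{(k-1)}$. Its first two parts have a discrete-time counterpart in \cite{MH}, and appear in \cite[Proposition 2.2]{LYZ} under the hypothesis that thresholds are optimal. We need them without any hypothesis on the stopping sets.

\begin{prop}\label{marginal}
\begin{enumerate}
\item[(i)] For every $k\ge1$, the function $\Delta^{(k)}$ is excessive.
\item[(ii)] For $k\ge2$, we have $S_{k-1}\subset S_k$. Moreover $\Delta^{(k)}\le P_\delta\Delta^{(k-1)}$, with equality on $S_{k-1}$.
\item[(iii)] If $\delta$ is unbounded, then $v^{(k)}=0$ on $S_k\setminus E_k$. If $\sigma>0$, then $S_k=E_k$.
\end{enumerate}
\end{prop}

\section{Analytical Results}\label{sec:results}

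A function $f\ge0$ on an interval is \emph{log-convex} if
\[
f(px+(1-p)y)\le f(x)^pf(y)^{1-p},\qquad 0<p<1,
\]
and \emph{log-concave} if the reverse inequality holds. The zero function is allowed. For continuous $f$ it is enough to check $p=1/2$. Pointwise limits of log-convex functions are log-convex, and so are sums and integrals of such functions, by H\"older's inequality. The same holds for log-convex sequences.

\begin{definition}
The refraction time has \emph{decreasing hazard rate} if $\bar F$ is positive and log-convex on $[0,\infty)$. It is \emph{mixed exponential} if $\bar F(t)=\int\e^{-\lambda t}\nu(\dd\lambda)$ for a probability measure $\nu$ on $(0,\infty)$. The process $X$ has \emph{log-convex jumps} if $\Pi$ has a density that is log-convex on each of $(-\infty,0)$ and $(0,\infty)$.
\end{definition}

Mixed exponential laws have decreasing hazard rate. They include the gamma and Weibull laws with shape parameter at most one. The double-exponential, hyper-exponential, variance gamma, CGMY and normal inverse Gaussian models all have log-convex jumps, with any drift and Brownian component. We consider two sets of conditions:
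\begin{enumerate}
\item[(A)] $X$ has continuous paths, and $\delta$ has decreasing hazard rate.
\item[(B)] $X$ has log-convex jumps, and $\delta$ is mixed exponential.
\end{enumerate}
Both are preserved by the change of measure in Remark \ref{normal}.

\subsection{Log-Convexity of Excessive Functions}

For $f\in\CC$, consider the discounted integrals of $f(X)$ over all time and over one refraction period:
\[
Uf:=\int_0^\infty P_tf\,\dd t,\qquad U_\delta f:=\int_0^\infty\bar F(t)P_tf\,\dd t .
\]

\begin{prop}\label{kernel}
Assume (A) or (B). If $f\in\CC$ vanishes on an open interval $I$, then $Uf$ and $U_\delta f$ are log-convex on $I$.
\end{prop}

After smoothing, an excessive function $w$ can be written as $Uf$, and then $w-P_\delta w=U_\delta f$. This leads to the property we need.

\begin{prop}\label{logconvex}
Assume (A) or (B). If $w$ is excessive, and harmonic on an open interval $I$, then both $w$ and $w-P_\delta w$ are log-convex on $I$.
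\end{prop}

\subsection{Optimal Multiple Stopping Problem}

By \eqref{recursion}, the function $z^{(k)}:=v^{(k)}-P_\delta v^{(k-1)}$ dominates $\phi$ and equals it exactly on $S_k$. We split it as
\begin{equation}\label{split}
z^{(k)}=\Delta^{(k)}+\big(v^{(k-1)}-P_\delta v^{(k-1)}\big).
\end{equation}
The first term is the value of the right that is used up. The second is the loss from being unable to use the other rights during the refraction time. Propositions \ref{marginal} and \ref{logconvex} apply to both terms and give the main result.

\begin{thm}\label{main}
Suppose that Assumption \ref{ass} and one of (A), (B) hold.
\begin{enumerate}
\item[(i)] If $\phi$ is log-concave on an interval $I$, then $E_k\cap I$ is an interval, possibly empty, for every $k\ge1$.
\item[(ii)] If $\phi$ is log-concave on $\R$, then $E_1\subset E_2\subset\cdots$ are nonempty intervals. For every $n$, problem \eqref{problem} is solved by
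\[
\tau_n^\star=\inf\{t\ge0:X_t\in E_n\},\qquad\tau_k^\star=\inf\{t\ge\tau^\star_{k+1}+\delta_{k+1}:X_t\in E_k\},\quad k<n .
\]
\end{enumerate}
\end{thm}

\begin{remark}
Calls, puts, their capped versions, butterfly spreads, the function $x^+$, and all positive powers of these are log-concave in $x$. If $E_1$ is a right half-line, part (ii) gives threshold strategies with nonincreasing thresholds. For a call with $\psi(1)<\alpha$, the results of \cite{LYZ,LZ} permit other jumps and general refraction laws. Theorem \ref{main} complements those results, and Section \ref{sec:examples} shows that such generality is impossible under Assumption \ref{ass} alone.
\end{remark}

In the Black--Scholes model, the two endpoints can be computed separately and recursively. We state this for the call in the double continuation regime.

\begin{cor}\label{bs}
Consider the call in a Black--Scholes model in which $\psi(\beta)=\alpha$ has roots $1<\theta_-<\theta_+$. Let $\delta$ have decreasing hazard rate. Then $E_k=[a_k,b_k]$, where $a_k$ is the unique maximizer of $\e^{-\theta_+x}\phi^{(k)}(x)$ and $b_k$ is the unique maximizer of $\e^{-\theta_-x}\phi^{(k)}(x)$. The endpoints satisfy
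\[
\log K<a_k\le\dots\le a_1=\log\frac{K\theta_+}{\theta_+-1}<\log\frac{K\theta_-}{\theta_--1}=b_1\le\dots\le b_k<\infty,
\]
and the value function is
\[
v^{(k)}(x)=\begin{cases}\phi^{(k)}(a_k)\,\e^{\theta_+(x-a_k)},&x<a_k,\\ \phi^{(k)}(x),&a_k\le x\le b_k,\\ \phi^{(k)}(b_k)\,\e^{\theta_-(x-b_k)},&x>b_k.\end{cases}
\]
\end{cor}

\subsection{Unlimited Exercise Rights}

Let $v^{(\infty)}:=\lim_kv^{(k)}$ and $\phi^{(\infty)}:=\phi+P_\delta v^{(\infty)}$, and define $S_\infty$ and $E_\infty$ as before. We use a theorem of Hirsch (see \cite[Section 11.2]{SSV}): a bounded, positive, nonincreasing, log-convex function on $(0,\infty)$ is the potential density of a possibly killed subordinator. Thus, if $\delta$ has decreasing hazard rate, there is such a subordinator $T$, which we take independent of $X$, with
\[
\int_0^\infty\p(T_s\in\dd t)\,\dd s=\bar F(t)\,\dd t .
\]

\begin{thm}\label{infinite}
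Let $X$ be any L\'evy process satisfying Assumption \ref{ass}, and let $\delta$ have decreasing hazard rate. Then $v^{(\infty)}=R\phi^{(\infty)}\in\CC$, every $E_k$ is contained in $E_\infty$, and
\begin{equation}\label{subord}
v^{(\infty)}(x)-P_\delta v^{(\infty)}(x)=\sup_\zeta\E_x\big[\e^{-\alpha T_\zeta}\phi(X_{T_\zeta})\big],
\end{equation}
where $\zeta$ ranges over the stopping times of $(T_s,X_{T_s})_{s\ge0}$. For a call or a put, $E_\infty$ is an interval.
\end{thm}

If $\delta$ is exponential with rate $\lambda$, then $T$ is a unit drift killed at rate $\lambda$. The right side of \eqref{subord} is then the single stopping problem with rate $\alpha+\lambda$, which recovers the reduction in \cite{CL}.

\section{Examples}\label{sec:examples}

We now show that calls and puts can have disconnected exercise regions. Define the initial hazard rate $\lambda_0:=\limsup_{s\downarrow0}\p(\delta\le s)/s$, and consider the condition
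\begin{equation}\label{aging}
\lambda_0<\infty\qquad\text{and}\qquad\bar F(t)<\e^{-\lambda_0t}\ \text{ for some }t>0 .
\end{equation}
It holds whenever $\lambda_0=0$, as for constant, lognormal and non-exponential Erlang refraction times. It also holds for every non-exponential law with nondecreasing hazard rate.

\begin{thm}\label{counter}
Let $\phi$ be a call or a put. In each case below, the model and a rate $\alpha<0$ can be chosen so that Assumption \ref{ass} holds.
\begin{enumerate}
\item[(i)] If $\delta$ satisfies \eqref{aging}, there is a Black--Scholes model in which $E_2$ is disconnected.
\item[(ii)] If $\delta$ is constant and $n\ge2$, there is a Black--Scholes model in which $E_n$ has at least $n$ components.
\item[(iii)] If $\delta$ is exponential, there is a Merton model in which $E_2$ is disconnected.
\end{enumerate}
\end{thm}

The mechanism is easiest to see in (ii). Negative discounting rewards delay. Meanwhile the drift carries the option out of the money, at a time that is nearly deterministic when the volatility is small. This time acts as a deadline. It is optimal to exercise just in time to fit in $j$ further exercises, for each $j=0,\dots,n-1$, and to wait between these moments. The parameters in all three parts come from a limiting argument and are not calibrated to a market.

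For $s\ge0$ with $\bar F(s)>0$, the \emph{residual law at age $s$} is the conditional law of $\delta-s$ given $\delta>s$. At age $0$ it is the law of $\delta$.

\begin{thm}\label{charac}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\delta$ has decreasing hazard rate.
\item[(b)] With any residual law of $\delta$ as the refraction law, all the regions $E_k$ are intervals, for every Black--Scholes model, rate $\alpha$ and log-concave reward satisfying Assumption \ref{ass}.
\item[(c)] With any residual law of $\delta$ as the refraction law, the region $E_2$ of the call is an interval, for every Black--Scholes model and rate $\alpha<0$ satisfying Assumption \ref{ass}.
\end{enumerate}
\end{thm}

For gamma and Weibull laws, the residual laws are not needed. These laws are mixed exponential when the shape parameter is at most one, and have $\lambda_0=0$ otherwise. Theorems \ref{main} and \ref{counter} therefore give the following.

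\begin{cor}
Let $\delta$ have a gamma or Weibull law. The regions $E_k$ are intervals for all $k$, all processes with log-convex jumps, and all rates and log-concave rewards satisfying Assumption \ref{ass}, if and only if the shape parameter is at most one.
\end{cor}

\section{Conclusions}\label{sec:concl}

Once the double continuation regime is admitted, the refraction law affects the form of the optimal strategy. Under (A) or (B), two critical prices per right suffice for every log-concave reward satisfying Assumption \ref{ass}. With constant or Erlang refraction, they may not suffice even for a Black--Scholes call.

Two questions remain open. We have not proved Theorem \ref{main} for log-convex jumps combined with a general decreasing hazard rate; this would follow if Proposition \ref{kernel} extends to that case. Also, Theorem \ref{charac} concerns a law together with its residual laws. For a single law in the Black--Scholes family, we have only the sufficient condition of decreasing hazard rate and the necessary condition that \eqref{aging} fail.

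\appendix
\section{Appendix}

In Sections \ref{A1}--\ref{A5} we work in the normalized setting of Remark \ref{normal}. Thus $\alpha>0$, and $\CC$ consists of the nonnegative functions in $C_0(\R)$. We write $\|\cdot\|$ for the supremum norm.

\subsection{Proof of Lemma \ref{basic}}\label{A1}

By spatial homogeneity, $P_tf$, $P_\delta f$ and $Rf$ inherit the modulus of continuity of $f$. Each is bounded by $\E_0[\sup_t\e^{-\alpha t}f(x+X_t)]$, which tends to zero as $|x|\to\infty$ by dominated convergence. Hence they lie in $\CC$. The gain process $\e^{-\alpha t}f(X_t)$ is bounded, right-continuous and quasi-left-continuous, and it tends to zero. The rest of (i) is then the classical theory of optimal stopping \cite[Section 2]{PS}.

For (ii), take admissible times, and put $\eta_n:=0$ and $\eta_{i-1}:=\tau_i+\delta_i$. Given $\delta_{i+1},\dots,\delta_n$, the times $\eta_i\le\tau_i$ are $\mathbb F$-stopping times, and $\delta_i$ is independent of $X$. The strong Markov property and optional sampling give
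\begin{align}
\E_x[\e^{-\alpha\tau_i}\phi(X_{\tau_i})]+\E_x[\e^{-\alpha\eta_{i-1}}v^{(i-1)}(X_{\eta_{i-1}})]&=\E_x[\e^{-\alpha\tau_i}\phi^{(i)}(X_{\tau_i})]\nonumber\\
&\le\E_x[\e^{-\alpha\eta_i}v^{(i)}(X_{\eta_i})].\label{step}
\end{align}
By (i), equality holds if $\tau_i$ is the first time from $\eta_i$ on at which $X\in S_i$. Summing over $i$ proves (ii).

\subsection{Proof of Proposition \ref{marginal}}

The function $\Delta^{(1)}=v^{(1)}$ is excessive. Suppose that $\Delta^{(k-1)}$ is excessive. Then so is $w:=P_\delta\Delta^{(k-1)}$, since $P_\delta$ commutes with $P_t$. We have $\phi^{(k)}=\phi^{(k-1)}+w$. Because $R$ is monotone and subadditive and $Rw=w$,
\[
v^{(k-1)}\le v^{(k)}\le v^{(k-1)}+w .
\]
On $S_{k-1}$ the right side equals $\phi^{(k)}$, which is at most $v^{(k)}$. This proves (ii) for this $k$.

Let $\tau$ be the entrance time of $S_{k-1}$. Up to $\tau$, the discounted process $v^{(k)}(X)$ is a supermartingale and the discounted process $v^{(k-1)}(X)$ is a martingale. Since $\Delta^{(k)}(X_\tau)=w(X_\tau)$,
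\begin{align*}
\Delta^{(k)}(x)&\ge\E_x[\e^{-\alpha t}\Delta^{(k)}(X_t)\ind_{\{t<\tau\}}]+\E_x[\e^{-\alpha\tau}w(X_\tau)\ind_{\{\tau\le t\}}]\\
&\ge\E_x[\e^{-\alpha t}\Delta^{(k)}(X_t)\ind_{\{t<\tau\}}]+\E_x[\e^{-\alpha t}w(X_t)\ind_{\{\tau\le t\}}]\ \ge\ P_t\Delta^{(k)}(x).
\end{align*}
The second inequality uses that $w$ is excessive, and the third that $w\ge\Delta^{(k)}$. Parts (i) and (ii) follow by induction.

For (iii), let $x\in S_k\setminus E_k$ and write $v:=v^{(k-1)}$. Then
\[
v^{(k)}(x)=P_\delta v(x)\le v(x)\le v^{(k)}(x).
\]
Hence $P_tv(x)=v(x)=v^{(k)}(x)$ for almost every $t$ under the law of $\delta$. If $\delta$ is unbounded, letting $t\to\infty$ gives $v^{(k)}(x)=0$.

If $\sigma>0$, then $X_s$ has full support for every $s>0$, so $v(x)=v^{(k)}(x)\ge P_1\phi(x)>0$. As $\|P_sv\|<\|v\|$, the continuous function $v-P_sv\ge0$ is not identically zero. Therefore $v-P_{2s}v\ge P_s(v-P_sv)>0$ everywhere, for every $s>0$. This is a contradiction, so no such $x$ exists.

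\subsection{Proof of Proposition \ref{kernel}}

We may assume that $I=(a,b)$ is bounded. Since $Uf$ and $U_\delta f$ are continuous, midpoint log-convexity suffices.

\paragraph{Case (A).}
Let $\omega(t)$ be either $\e^{-\alpha t}$ or $\e^{-\alpha t}\bar F(t)$. Both are log-convex. By splitting $f$ into two parts and reflecting, we may assume that $f$ vanishes on $(-\infty,b]$. Let $\tau_y$ be the first passage time of $X-X_0$ to the level $y>0$. Since paths are continuous, the strong Markov property gives
\[
G(y):=\int_0^\infty\omega(t)\E_{b-y}[f(X_t)]\,\dd t=\E[H(\tau_y)],\qquad H(s):=\int_0^\infty\omega(s+t)\E_b[f(X_t)]\,\dd t,
\]
with $H(\infty):=0$. The function $H$ is log-convex on $[0,\infty)$, and hence so is $H_y(s):=\E[H(s+\tau_y)]$. Consequently
\[
H_y(s+s')H_y(0)\ge H_y(s)H_y(s'),\qquad s,s'\in[0,\infty].
\]
Substitute two independent copies of $\tau_\ell$ for $s$ and $s'$, and take expectations. The passage times have stationary independent increments in the level, so the result is $G(y+2\ell)G(y)\ge G(y+\ell)^2$, as required.

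\paragraph{Case (B).}
Let $U^qf(x):=\int_0^\infty\e^{-qt}\E_x[f(X_t)]\,\dd t$. Then $U=U^\alpha$ and $U_\delta=\int U^{\alpha+\lambda}\nu(\dd\lambda)$. It is therefore enough to show that $U^qf$ is log-convex on $I$ for every $q>0$.

\emph{Step 1: renewal sequences.} Let $(a_j)_{j\ge1}$ be positive and log-convex. Put $u_0:=1$ and $u_n:=\sum_{j=1}^na_ju_{n-j}$. Then $(u_n)_{n\ge0}$ is log-convex. This is the theorem of \cite{dBE}, whose short proof we recall.

We show by induction that the ratios $u_{n+1}/u_n$ are nondecreasing. First, $u_2/u_1=a_1+a_2/a_1\ge u_1/u_0$. Suppose that they are nondecreasing up to index $n\ge1$. Put $s:=u_{n+1}/u_n$ and $w_i:=u_{i+1}-su_i$. Then $w_i\le0$ for $i<n$, and $w_n=0$. For $i\ge1$, the recursion gives $w_i=a_{i+1}+\sum_{j=1}^ia_jw_{i-j}$. With $s':=a_{n+2}/a_{n+1}$, it follows that
\[
w_{n+1}=w_{n+1}-s'w_n=\sum_{j=1}^n(a_{j+1}-s'a_j)\,w_{n-j}\ge0,
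\]
because both factors in each term are nonpositive. This completes the induction.

\emph{Step 2: random walks.} Let $p\ge0$ be a function on $\mathbb Z$ with total mass less than one. Suppose that $(p(j))_{j\ge1}$ and $(p(-j))_{j\ge1}$ are positive and log-convex. We claim that $G:=\sum_{n\ge0}p^{*n}$ is log-convex on the nonnegative integers and on the nonpositive integers.

Give each finite path from $0$ the product of the $p$-weights of its steps. Let $m(i)$ be the total weight of the paths that end at $-i$ and never exceed $0$, including the empty path when $i=0$. The paths that first exceed $0$ at their last step, and end at $j\ge1$, have total weight
\[
a_j=\sum_{i\ge0}m(i)p(i+j).
\]
This sequence is positive and log-convex. Its renewal sequence $u_n$ is the total weight of the paths that end at $n$ strictly above all their earlier points. Splitting a path at the first time it attains its maximum gives
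\[
G(j)=\sum_{i\ge0}u_{j+i}\,m(i),\qquad j\ge0 .
\]
By Step 1 this is log-convex. The other half-line is symmetric.

\emph{Step 3: approximation.} Fix $x$ and $\ell>0$ with $[x-\ell,x+\ell]\subset I$, and let $h:=\ell/N$ for a positive integer $N$. Write $[z]$ for $z$ rounded towards zero to a point of $h\mathbb Z$, and put $c_h:=c-\int_{|z|<1}[z]\,\Pi(\dd z)$. Since $h|[z]|\le z^2$, dominated convergence gives $hc_h\to0$ as $h\to0$. Let $X^h$ be the compound Poisson process that jumps by $jh$, $j\ne0$, at rate
\[
\mu(j):=\Pi\{z:[z]=jh\}+h2^{-|j|}+\frac{\sigma^2}{2h^2}\ind_{\{|j|=1\}}+\frac{|c_h|}{h}\ind_{\{j=\operatorname{sgn}c_h\}} .
\]
For fixed $\xi\in\R$,
\[
\log\E_0[\e^{\mathrm i\xi X^h_1}]=\mathrm i\xi c+\frac{\sigma^2}{h^2}(\cos\xi h-1)+\int\big(\e^{\mathrm i\xi[z]}-1-\mathrm i\xi[z]\ind_{\{|z|<1\}}\big)\Pi(\dd z)+O(h+h|c_h|).
\]
By dominated convergence, $X_t^h\to X_t$ in law for every $t$. Hence the resolvent $U^q_hf$ of $X^h$ converges pointwise to $U^qf$.

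If $\pi$ is the density of $\Pi$, then for $j\ge1$ the first term of $\mu(j)$ is $\int_0^h\pi(jh+s)\,\dd s$, which is log-convex in $j$. The second term is positive and log-convex. The last two terms only raise the first entry of the sequence, which preserves log-convexity. The same holds for negative $j$. Step 2 therefore applies to $p:=\mu/(q+|\mu|)$, where $|\mu|:=\sum_j\mu(j)$.

As $f$ vanishes on $[x-\ell,x+\ell]$,
\[
U_h^qf(x+ih)=\frac1{q+|\mu|}\sum_{|j|>N}f(x+jh)\,G(j-i),\qquad i=-N,\dots,N .
\]
In each summand, $j-i$ keeps its sign as $i$ varies, so the summand is log-convex in $i$. Thus $U^q_hf(x)^2\le U_h^qf(x-\ell)\,U_h^qf(x+\ell)$. Letting $N\to\infty$ completes the proof.

\subsection{Proof of Proposition \ref{logconvex}}\label{A4}

Let $w_\epsilon$ be the convolution of $w$ with a smooth probability density supported in $[-\epsilon,\epsilon]$. This function and its derivatives lie in $C_0(\R)$, so it belongs to the domain of the generator $\mathcal L$ of $X$ on $C_0(\R)$ \cite[Theorem 31.5]{Sato}. Convolution commutes with $P_t$, so $w_\epsilon$ is excessive. Hence $f_\epsilon:=(\alpha-\mathcal L)w_\epsilon$ is nonnegative and belongs to $\CC$.

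We have $w_\epsilon-P_tw_\epsilon=\int_0^tP_sf_\epsilon\,\dd s$. Letting $t\to\infty$, or integrating against the law of $\delta$, gives
\begin{equation}\label{potential}
w_\epsilon=Uf_\epsilon,\qquad w_\epsilon-P_\delta w_\epsilon=U_\delta f_\epsilon .
\end{equation}

Let $I_\epsilon:=\{x:[x-\epsilon,x+\epsilon]\subset I\}$. The time $\kappa$ in \eqref{harm} depends only on the increments of $X$, so $w_\epsilon$ is harmonic on $I_\epsilon$. For $x\in I_\epsilon$ and small $\gamma$, Dynkin's formula gives $\E_x[\int_0^\kappa\e^{-\alpha s}f_\epsilon(X_s)\,\dd s]=0$. Since $\kappa>0$ a.s.\ and $f_\epsilon(X)$ is nonnegative and right-continuous, $f_\epsilon(x)=0$. So far we have not used (A) or (B).

By Proposition \ref{kernel}, both functions in \eqref{potential} are log-convex on $I_\epsilon$. They converge uniformly to $w$ and $w-P_\delta w$ as $\epsilon\downarrow0$, which proves the claim.

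\subsection{Proof of Theorem \ref{main}}\label{A5}

(i) Suppose that $x_1<x_0<x_2$ lie in $I$, with $x_1,x_2\in E_k$ and $x_0\notin E_k$. By log-concavity, $\phi>0$ on $[x_1,x_2]$, so $x_0\notin S_k$. Let $(a,b)$ be the component of the open set $\R\setminus S_k$ that contains $x_0$. Then $a,b\in S_k\cap[x_1,x_2]$.

By Lemma \ref{basic} and Proposition \ref{marginal}(ii), both $v^{(k)}$ and $v^{(k-1)}$ are harmonic on $(a,b)$. So is their difference $\Delta^{(k)}$, which is excessive by Proposition \ref{marginal}(i). Apply Proposition \ref{logconvex} to $\Delta^{(k)}$ and to $v^{(k-1)}$. Both terms in \eqref{split} are log-convex on $(a,b)$, so by continuity $z^{(k)}$ is log-convex on $[a,b]$. Writing $x_0=pa+(1-p)b$, we obtain
\[
z^{(k)}(x_0)\le z^{(k)}(a)^p\,z^{(k)}(b)^{1-p}=\phi(a)^p\phi(b)^{1-p}\le\phi(x_0).
\]
Hence $x_0\in S_k$, a contradiction.

(ii) In the normalized setting $v^{(1)}\le\|\phi\|$, so any maximizer of $\phi$ lies in $E_1$. The regions are intervals by (i), and are nested by Proposition \ref{marginal}.

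Under (A) or (B), $\delta$ is unbounded. By Proposition \ref{marginal}(iii), when $X$ enters $S_k$, either it is in $E_k$ or $\phi^{(k)}(X)=0$. In the second case nothing is lost by waiting. The entrance times of the sets $E_k$ therefore also give equality in \eqref{step}, and so they are optimal.

\subsection{Proof of Corollary \ref{bs}}

We return to the original measure. For the hitting time $\tau_y$ of $y$, Remark \ref{normal} and the standard formula for Brownian motion with drift give
\begin{equation}\label{hit}
\E_x[\e^{-\alpha\tau_y}\ind_{\{\tau_y<\infty\}}]=\begin{cases}\e^{\theta_+(x-y)},&x\le y,\\ \e^{\theta_-(x-y)},&x\ge y.\end{cases}
\end{equation}
By Theorem \ref{main} and Proposition \ref{marginal}(iii), $E_k=S_k$ is a nonempty closed interval contained in $(\log K,\infty)$.

We show that it is bounded. Proposition \ref{marginal}(ii), the full support of $X_\delta$, and induction give a point $x_0$ with $\Delta^{(k)}(x_0)>0$. By excessivity and \eqref{hit}, $\Delta^{(k)}(x)\ge\Delta^{(k)}(x_0)\e^{\theta_-(x-x_0)}$ for $x\ge x_0$. On $S_k$ we have $\phi\ge\Delta^{(k)}$ by \eqref{split}. Since $\theta_->1$, this fails for large $x$. Hence $E_k=[a_k,b_k]$ with finite endpoints, and \eqref{hit} gives the formula for $v^{(k)}$.

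For any $y$ and any $x\le\min(y,a_k)$, comparing $v^{(k)}(x)$ with the payoff of $\tau_y$ shows that $a_k$ maximizes $\e^{-\theta_+y}\phi^{(k)}(y)$. Let $C$ be the maximum, and suppose that it is also attained at some $y\ne a_k$. Since $\e^{-\alpha t+\theta_+X_t}$ is a martingale, $v^{(k)}(x)\le C\e^{\theta_+x}$ for all $x$. By \eqref{hit}, equality holds for $x\le y$. Thus $y\in(a_k,b_k]$, and $v^{(k)}$ is harmonic on $(a_k,y)$.

The excessive summands $\Delta^{(k)}$ and $v^{(k-1)}$ of $v^{(k)}$ must then each be harmonic there. By Proposition \ref{logconvex} and \eqref{split}, $\phi=z^{(k)}$ is log-convex on $(a_k,y)$. This is false, because $\log(\e^x-K)$ is strictly concave. The argument for $b_k$ is symmetric. The values of $a_1$ and $b_1$ follow by differentiation, and the ordering follows from Theorem \ref{main}.

\subsection{Proof of Theorem \ref{infinite}}

Given $T$, the time $T_\zeta$ is an $\mathbb F$-stopping time. Remark \ref{normal} therefore applies to both sides of \eqref{subord}, and we work in the normalized setting.

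By Proposition \ref{marginal}(ii), $\|\Delta^{(k)}\|\le(\E[\e^{-\alpha\delta}])^{k-1}\|\phi\|$. So $v^{(k)}$ converges uniformly to $v:=v^{(\infty)}\in\CC$. The operators $R$ and $P_\delta$ are contractions in the supremum norm, so $v=R\phi^{(\infty)}$. Since the sets $S_k$ increase, they are all contained in $S_\infty$.

Put $z:=v-P_\delta v$. Then $z\ge\phi$, with equality exactly on $S_\infty$. Let $S^\epsilon$ be the closed $\epsilon$-neighborhood of $S_\infty$. Smoothing $v$ as in Section \ref{A4} gives functions $z_\epsilon=U_\delta f_\epsilon$ that converge uniformly to $z$, where $f_\epsilon\in\CC$ vanishes outside $S^\epsilon$. By the definition of $T$ and the strong Markov property of $(T,X_T)$,
\[
\E_x[\e^{-\alpha T_\zeta}z_\epsilon(X_{T_\zeta})]=\E_x\Big[\int_\zeta^\infty\e^{-\alpha T_s}f_\epsilon(X_{T_s})\,\dd s\Big]\le z_\epsilon(x),
\]
with equality when $\zeta$ is the entrance time of $X_T$ into $S^\epsilon$.

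Denote the right side of \eqref{subord} by $\hat v$. Since $\phi\le z_\epsilon+o(1)$ uniformly, the inequality gives $\hat v\le z$. By uniform continuity, $z_\epsilon\le\phi+o(1)$ uniformly on $S^\epsilon$, so the equality gives $z\le\hat v$. This proves \eqref{subord}.

Finally, let $\phi$ be a call or a put, under the original measure. Then $\hat v$ is a supremum of convex functions of $\e^x$, while $\phi$ is affine in $\e^x$ on the interval $\{\phi>0\}$. Hence $E_\infty=\{\hat v-\phi\le0\}\cap\{\phi>0\}$ is an interval.

\subsection{Proof of Theorem \ref{counter}}

By translation we may take $K=1$. We first reduce the theorem to a calculation in an auxiliary model.

Let $Y_t:=y-t-JN_t$, where $J>0$ and $N$ is a Poisson process with rate $\rho\ge0$. Its Laplace exponent is $\psi_Y(\beta)=-\beta+\rho(\e^{-\beta J}-1)$. Take the discount rate $-a<0$ and the reward $g_m(y):=(1-\e^{-my})^+$, where $m>0$. Assumption \ref{ass} holds for any $\theta>a$.

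As $m\uparrow\infty$, the reward increases to $\ind_{(0,\infty)}$. By monotone convergence, the functions $v^{(k)}$ and $\phi^{(k)}$ increase to functions $V_k$ and $\Phi_k$ that satisfy \eqref{recursion} with this limiting reward. They vanish on $(-\infty,0]$ and are at most $k\e^{ay}$.

\begin{lem}\label{transfer}
Suppose that there are points $y_0<\dots<y_n$ such that $V_k$ is harmonic on none of the intervals $(y_{i-1},y_i)$, and $V_k(y_i)>\Phi_k(y_i)$ for $0<i<n$. Then, for the call and for the put, there is a model satisfying Assumption \ref{ass}, with $\alpha<0$ and the same refraction law, in which $E_k$ has at least $n$ components. It is a Black--Scholes model if $\rho=0$, and a Merton model if $\rho>0$.
\end{lem}

\begin{proof}
The hypothesis consists of finitely many strict inequalities and finitely many failures of \eqref{harm}. By monotone convergence, it also holds for the reward $g_m$ with some finite $m$. Fix this $m$ and some $\theta>a$, and normalize as in Remark \ref{normal}. We obtain the reward $g(y):=\e^{-\theta y}g_m(y)\in C_0(\R)$ and the rate $r:=-a-\psi_Y(\theta)>0$. The process $Y$ keeps its form, with jump rate $\rho\e^{-\theta J}$.

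In this normalized model, keep $g$ and $r$ but replace $Y$ by
\[
Y^\epsilon:=Y+\epsilon Z,\qquad Z_t:=B_t+\sum_{i\le N_t}\xi_i .
\]
Here $B$ is a Brownian motion and the $\xi_i$ are standard normal, all independent of each other and of $N$. We may use the filtration of $(Y,Z)$ for every $\epsilon\ge0$. Indeed, each $Y^\epsilon$ is a L\'evy process in this filtration, so the supermartingale and martingale properties in Lemma \ref{basic} persist, and the values do not change.

For $f\in\CC$ with modulus of continuity $\omega_f$, both $\|R^\epsilon f-R^0f\|$ and $\|P^\epsilon_\delta f-P^0_\delta f\|$ are at most
\[
\E\big[\sup_t\e^{-rt}\omega_f(\epsilon|Z_t|)\big],
\]
which tends to zero with $\epsilon$. All these operators are contractions. By induction on $k$, $v^{(k)}_\epsilon\to v_0^{(k)}$ and $\phi^{(k)}_\epsilon\to\phi^{(k)}_0$ uniformly. So for small $\epsilon$, the points $y_1,\dots,y_{n-1}$ lie outside the stopping set $S_k^\epsilon$.

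We claim that $S^\epsilon_k$ meets each interval $I=(y_{i-1},y_i)$ for small $\epsilon$. Suppose instead that it misses $I$ along a sequence $\epsilon\downarrow0$. Take $x$, $\gamma$ and $\kappa$ as in \eqref{harm} for $Y$, and choose $\gamma'>0$ with $[x-\gamma-\gamma',x+\gamma+\gamma']\subset I$. Before the time $\kappa_\epsilon:=\kappa\wedge\inf\{s:\epsilon|Z_s|>\gamma'\}$, the process $Y^\epsilon$ stays in $I$. Hence
\[
v^{(k)}_\epsilon(x)=\E_x[\e^{-r\kappa_\epsilon}v_\epsilon^{(k)}(Y^\epsilon_{\kappa_\epsilon})].
\]
Almost surely $\kappa_\epsilon=\kappa$ for small $\epsilon$. Passing to the limit shows that $v_0^{(k)}$ is harmonic on $I$, a contradiction. Thus $S_k^\epsilon$ has at least $n$ components for small $\epsilon>0$. By Proposition \ref{marginal}(iii), it coincides with the exercise region.

It remains to recognize a call and a put. We have
\[
g(x/m)=\e^{-(1+\theta/m)x}(\e^x-1)^+,\qquad g(-x/m)=\e^{\theta x/m}(1-\e^x)^+ .
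\]
So the problem for $mY^\epsilon$ is the normalization of a call problem with parameter $1+\theta/m$, and the problem for $-mY^\epsilon$ is the normalization of a put problem with parameter $-\theta/m$. Undoing the change of measure preserves the Black--Scholes and Merton families. Assumption \ref{ass} holds because $r>0$. As $\epsilon\downarrow0$, the resulting discount rate tends to $-a-\psi_Y(-m)$ for the call and to $-a$ for the put. Both limits are negative, since $\psi_Y(-m)>0$.
\end{proof}

We now compute in the limiting model. Before the first jump of $N$, a stopping time is deterministic. Dynamic programming at that jump gives, first for finite $m$ and then in the monotone limit,
\[
V_k(y)=\sup_{t\ge0}\Big\{\e^{(a-\rho)t}\Phi_k(y-t)+\int_0^t\rho\,\e^{(a-\rho)s}V_k(y-s-J)\,\dd s\Big\}.
\]
Put $A_k(y):=\rho\int_0^y\e^{(\rho-a)u}V_k(u-J)\,\dd u$, and
\[
M_k(y):=\e^{(\rho-a)y}V_k(y)-A_k(y),\qquad\Psi_k(y):=\e^{(\rho-a)y}\Phi_k(y)-A_k(y).
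\]
The dynamic programming equation becomes
\begin{equation}\label{record}
M_k(y)=\sup_{u\le y}\Psi_k(u).
\end{equation}
Clearly $V_k(y)>\Phi_k(y)$ if and only if $M_k(y)>\Psi_k(y)$. For $t\le\gamma<J$, equation \eqref{harm} for $V_k$ reads $M_k(y)=M_k(y-t)$. So $V_k$ is not harmonic on any open interval on which $M_k$ is nonconstant.

\paragraph{Proof of (i).}
Take $\rho=0$. Then
\begin{equation}\label{det}
\Psi_k(y)=\e^{-ay}\ind_{\{y>0\}}+\E[M_{k-1}(y-\delta)].
\end{equation}
Hence $M_1=\ind_{(0,\infty)}$, and $\Psi_2(y)=\e^{-ay}+\p(\delta<y)$ for $y>0$.

By \eqref{aging}, we can choose $a>\lambda_0$ and $t>0$ with $\bar F(t)<\e^{-at}$. Then $\Psi_2(t')>1$ for some $t'$ slightly larger than $t$. Since $a>\lambda_0$, there is $y_1>0$ such that $\Psi_2<1$ on $(0,2y_1]$, although $\Psi_2(0+)=1$. By \eqref{record}, $M_2$ equals $0$ on $(-\infty,0]$, equals $1$ on $(0,2y_1]$, and exceeds $1$ at $t'$. Lemma \ref{transfer} applies with the points $-1$, $y_1$ and $t'+1$.

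\paragraph{Proof of (ii).}
Take $\rho=0$ and any $a>0$. We claim that
\[
M_k(y)=\sum_{j=0}^{k-1}\e^{-aj\delta}\ind_{\{y>j\delta\}} .
\]
Assume this for $k-1$. Then \eqref{det} gives $\Psi_k(y)=\e^{-ay}+\sum_{j=0}^{i-1}\e^{-aj\delta}$ on $(i\delta,(i+1)\delta]$ for $0\le i<k-1$, and on $(i\delta,\infty)$ for $i=k-1$. On each of these intervals, $\Psi_k$ decreases strictly from the limit $\sum_{j=0}^{i}\e^{-aj\delta}$. The claim follows from \eqref{record}.

Now put $y_i:=(i-\frac12)\delta$ for $0\le i\le n$. The function $M_n$ jumps inside each $(y_{i-1},y_i)$, and $M_n(y_i)>\Psi_n(y_i)$ for $i\ge1$. Lemma \ref{transfer} applies.

\paragraph{Proof of (iii).}
By rescaling time, we may assume that $\delta$ has rate $2$. Take $a=1$ and $\rho=2$. From \eqref{record},
\[
V_1(s)=1,\qquad V_1(J+s)=2-\e^{-s},\qquad 0<s\le J .
\]
Let $W:=P_\delta V_1$. Conditioning on the earlier of $\delta$ and the first jump gives
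\[
W(y)=\int_0^\infty\e^{-3t}\big(2V_1(y-t)+2W(y-t-J)\big)\,\dd t .
\]
So $W$ is continuous, vanishes on $(-\infty,0]$, and satisfies $W'(y)=-3W(y)+2V_1(y)+2W(y-J)$ on $(0,2J)$. Solving this equation, we find for $0<s\le J$ that
\[
W(s)=\tfrac23(1-\e^{-3s}),\qquad(V_1-W)(J+s)=\tfrac29+\big(\tfrac19+\tfrac23\e^{-3J}+\tfrac43s\big)\e^{-3s}.
\]

We have $\Phi_2=1+W$ on $(0,\infty)$. On $(0,J]$, the function $\Psi_2(y)=\e^y(1+W(y))$ is strictly increasing, so $M_2=\Psi_2$ and $V_2=1+W$ there. For $0<s<J$, the equation for $W$ then gives
\[
\e^{-(J+s)}\Psi_2'(J+s)=2(V_1-W)(J+s)-1=D_J(s):=-\tfrac59+\big(\tfrac29+\tfrac43\e^{-3J}+\tfrac83s\big)\e^{-3s}.
\]
For $J_0:=\frac13\log4$, we have $D_{J_0}(0)=0$ and $D_{J_0}'(0)=1$. Choose $s_2\in(0,J_0)$ with $\int_0^{s_2}\e^sD_{J_0}(s)\,\dd s>0$. For $J$ slightly larger than $J_0$, this integral stays positive while $D_J(0)<0$.

For such $J$, the function $\Psi_2$ increases on $(0,J]$, decreases strictly on $[J,J+2s_1]$ for some $s_1>0$, and satisfies $\Psi_2(J+s_2)>\Psi_2(J)$. By \eqref{record}, Lemma \ref{transfer} applies with the points $0$, $J+s_1$ and $2J$.

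\subsection{Proof of Theorem \ref{charac}}

Residual laws inherit a decreasing hazard rate, so (a) implies (b) by Theorem \ref{main}. Clearly (b) implies (c).

Assume (c), and let $\Lambda:=-\log\bar F$. This function is nondecreasing and right-continuous, with $\Lambda(0)=0$. The initial hazard rate of the residual law at age $s$ is the upper right Dini derivative $D^+\Lambda(s)$. By Theorem \ref{counter}(i), no residual law satisfies \eqref{aging}. That is,
\begin{equation}\label{dini}
\Lambda(t)-\Lambda(s)\le(t-s)\,D^+\Lambda(s)\qquad\text{whenever }0\le s<t\text{ and }\Lambda(s)<\infty .
\end{equation}

Being monotone and finite near $0$, the function $\Lambda$ has a finite derivative at some point. By \eqref{dini}, it is finite everywhere. For $t>0$, its almost everywhere derivative is integrable on $(0,t)$, so $(t-s)\Lambda'(s)\to0$ along some sequence $s\uparrow t$. By \eqref{dini} again, $\Lambda$ is continuous.

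Suppose that $\Lambda$ is not concave. After subtracting a chord, we obtain a continuous function $f$ and points $t_0<t$ with $f(t_0)=f(t)=0$ and $f<0$ on $(t_0,t)$. Inequality \eqref{dini} holds for $f$ as well, and gives $D^+f>0$ on $(t_0,t)$. A continuous function with this property is nondecreasing on $[t_0,t]$, a contradiction. Hence $\Lambda$ is finite and concave, which is (a).

\end{document}
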